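\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Element-wise error of the fused lasso at a change point:\\ a distribution-free uniform law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Element-wise error bounds for the fused lasso become uninformative at the change points. We determine what happens there. For i.i.d.\ noise with any centered distribution, the two fitted values next to a change point stochastically bracket a uniform random point between the two levels. The error in this statement is explicit and nonasymptotic, and the tuning parameter may depend on the data. When the jump is small compared with the noise, both fitted values are approximately uniform. The staircase that the estimator draws around a change point therefore gives confidence sets for its location, with no estimate of the noise level. We prove the same law for the group fused lasso in arbitrary dimension, under a signal strength condition that cannot be weakened.
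\end{abstract}

\section{Introduction}
The fused lasso, or total variation denoising, is a standard estimator of a piecewise constant signal. Zhang \cite{Z} bounded its error at each observation, and did the same for its multivariate version, the group fused lasso. For noise level $\sigma$ and sample size $n$, his bounds contain a term of order at least $\sigma\sqrt{\log n/d}$, where $d$ is the distance to the nearest change point. At $d=1$ this term exceeds any jump that is smaller than the noise. The reason is visible in the fit, which replaces such a jump by a staircase of smaller ones.

This work asks: \emph{how far up the staircase is the fit when the true change occurs?} Equivalently, what is the law of the element-wise error at the change point itself?

One might expect the fit to be about halfway up, or the answer to depend on the noise distribution. Neither is the case. For a weak but detectable jump, the completed fraction of the jump is asymptotically uniform on $[0,1]$. For a detectable jump of any size, the fractions just before and just after the change lie on opposite sides of the uniform law in stochastic order, up to a small explicit error. In the scalar case the noise may be skewed or discrete, and it need not have a variance.

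This gives a use to the extra jumps, which are usually filtered out as false detections. The positions at which the fit is between $5\%$ and $95\%$ of the way from one level to the other form an asymptotic $90\%$ confidence set for the change point.

The scalar proof depends on the order of $\mathbb{R}$. The group fused lasso has no such order, and in high dimension each noise vector can be far longer than the jump. We show that its fit nevertheless stays near the line segment between the two levels and obeys the same law on that segment. The width of the resulting confidence set does not grow with the dimension.

Section 2 fixes the model and reviews earlier results. Section 3 treats the fused lasso and Section 4 the group fused lasso.

\section{Mathematical Background and Context}
\subsection{Background}
We observe $y_i\in\mathbb{R}^p$ for $i$ in a finite interval of integers, and study
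\[
\hat x=\argmin_{\theta}\ \sum_i\|y_i-\theta_i\|^2+\lambda\sum_k\|\theta_{k+1}-\theta_k\|,\qquad \lambda>0,
\]
with the Euclidean norm. This is the fused lasso if $p=1$ and the group fused lasso otherwise. We label the observations so that the change point of interest lies between $0$ and $1$, and assume that for some $m\ge1$,
\begin{equation}\label{model}
y_i=x_i+\epsilon_i\quad(-m<i\le m),\qquad x_i=\begin{cases}\mu_-,&i\le0,\\ \mu_+,&i\ge1,\end{cases}
\end{equation}
where $\mu_-\ne\mu_+$ and the $\epsilon_i$ are i.i.d.\ with mean zero. The observations outside this window are arbitrary, so there may be any number of further change points. Put
\[
H=\|\mu_+-\mu_-\|,\qquad e=\frac{\mu_+-\mu_-}{H},\qquad U_i=\frac{\ip{e}{\hat x_i-\mu_-}}{H}.
\]
Thus $U_i$ is the fraction of the jump completed at position $i$. The size of the jump relative to a single noise variable is measured by
\[
\Delta=\frac{2H(H+2\beta)}{\beta^2},\qquad\text{where }\beta=\E|\ip{e}{\epsilon_1}|,
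\]
and $\Delta=\infty$ if $\beta=0$.

In the proofs we translate the data so that $\mu_-=0$, and take $e=1$ if $p=1$. The \emph{reflection} $y_i\mapsto\mu_-+\mu_+-y_{1-i}$ gives another model of the form \eqref{model}, and replaces $U_i$ by $1-U_{1-i}$. We define $S_k$ for $|k|\le m$ by $S_0=0$ and $S_k-S_{k-1}=\epsilon_k$.

Let $\rho=\lambda/2$, $z_k=\sum_{i\le k}(\hat x_i-y_i)$ and $\nu_k=\|\hat x_{k+1}-\hat x_k\|$. The optimality conditions say that $z$ vanishes at both ends of the sample and
\begin{equation}\label{kkt}
\|z_k\|\le\rho,\qquad \hat x_{k+1}-\hat x_k=\nu_kz_k/\rho .
\end{equation}
In particular $\|z_k\|=\rho$ whenever $\nu_k>0$. We write $g_k=\rho-\ip{e}{z_k}\in[0,\lambda]$.

We will use the H\'ajek--R\'enyi inequality. If $N$ is a real martingale with $N_0=0$ and $0<c_1\le c_2\le\cdots$, then
\begin{equation}\label{HR}
\Pr(|N_k|\ge c_k\text{ for some }k)\le\sum_k\E(N_k-N_{k-1})^2/c_k^2 .
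\end{equation}
For a centered random walk with step variance at most $\sigma^2$, the choice $c_k=b\max(k,h)$ gives
\begin{equation}\label{HR2}
\Pr(|N_k|\ge bk\text{ for some }k\ge h)\le 2\sigma^2/(b^2h).
\end{equation}

\subsection{Existing theoretical results}
Zhang \cite{Z} showed for Gaussian noise that, up to logarithms, the fused lasso has error at most of order $\sigma/\sqrt d+\sigma^2/\lambda+\lambda/m$ on a segment of length $m$. He proved a weaker bound for the group fused lasso, and remarked that the scalar fit resembles isotonic regression near a change point.

Zhang and Chatterjee \cite{ZC} sharpened the scalar bound and extended it to convex losses. They note that it does not tend to zero at the change points, and report inconsistency there in simulations. Chatterjee \cite{C} found an exact min-max formula for each fitted value and derived pointwise bounds for general signals.

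Mammen and van de Geer \cite{MG} obtained a Chernoff limit at points where the signal is smooth and increasing. Ghoshal, Goswami and Chatterjee \cite{GGC} recently found the limit law of $\sqrt n(\hat x_i-x_i)$ in the interior of a constant piece, for $p=1$, $\lambda=c\sqrt n$ and noise with more than two moments. Neither limit theorem applies at a change point.

Lin et al.\ \cite{L} localize change points by filtering the fit, and Bleakley and Vert \cite{BV} study recovery by the group fused lasso as $p$ grows. Hyun, G'Sell and Tibshirani \cite{HGT} and Jewell, Fearnhead and Witten \cite{JFW} test for a change in mean at a location selected by the fused lasso. Confidence sets for the location itself come from other methods, such as likelihood ratios \cite{Si} and conformal inference \cite{DR,HR}.

The closest precedent for our law concerns Brownian motion. Anevski and H\"ossjer \cite{AH} studied monotone regression at a discontinuity. In the white noise version of that problem, the fit at a jump from $0$ to $H$ is below $sH$ exactly when a two-sided Brownian motion with drifts $-sH$ and $(1-s)H$ has its minimum to the right of the origin. The depths of the two one-sided minima are exponential, so this has probability $s$; see \cite{St} for the full law of the minimizer. For random walks the depths are no longer exponential, and their laws depend on the noise. We are not aware of an earlier distribution-free form of this fact, or of any form of it for the fused lasso or the group fused lasso.

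Several of our tools are borrowed. Rojas and Wahlberg \cite{RW} analyzed $z$ as a random walk. The clipped recursions in Section 3.2 are those of Johnson's algorithm \cite{J}, evaluated at one level. Balancing moments of a reflected walk is Kingman's method for queues \cite{Ki}, and the argument in Section 3.3 is related to the Wiener--Hopf analysis of oscillating random walks \cite{Ke}. Section 4 uses a discrete Caccioppoli inequality and the leave-out device of high-dimensional M-estimation \cite{EK}.

\section{Fused lasso}
In this section $p=1$. We state the uniform law in Theorem~\ref{thm:fused} and derive confidence sets in Corollary~\ref{cor:ci}. The proof rests on an inequality for reflected random walks, Theorem~\ref{thm:walk}.

\subsection{Main results for the fused lasso}
\begin{thm}\label{thm:fused}
Fix $0<\lambda_1\le\lambda_2$, and let $\lambda\in[\lambda_1,\lambda_2]$ depend on the data in any way. Put
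\begin{equation}\label{r}
r=\frac1H\left(v+\frac{\lambda_1+\lambda_2}{m}\right),\qquad v=\E\min\left(\frac{\epsilon_1^2}{2\lambda_1},|\epsilon_1|\right).
\end{equation}
Then for every $s\in[0,1]$,
\begin{equation}\label{one}
\Pr(U_1\le s)\le s+r,\qquad \Pr(U_0\ge1-s)\le s+r,
\end{equation}
and
\begin{equation}\label{two}
|\Pr(U_i\le s)-s|\le r+\Delta\qquad(i=0,1).
\end{equation}
\end{thm}

If $\lambda$ is fixed and the noise has variance $\sigma^2$, then
\[
r\le\frac1H\left(\frac{\sigma^2}{2\lambda}+\frac{2\lambda}{m}\right).
\]
These are the two terms of the bound in \cite{Z} that persist far from the change points, without logarithms. Hence $r\to0$ when $\sigma^2/H\ll\lambda\ll mH$, and this range is nonempty exactly when $mH^2/\sigma^2\to\infty$. If also $H/\beta\to0$, then the relative error $(\hat x_0-x_0)/(\mu_+-\mu_-)$ converges to the uniform law on $[0,1]$.

For inference, let $\hat\mu_\pm$ be any estimators of the two levels, possibly computed from the same data. For $0<\alpha<1$ define, in any dimension,
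\begin{equation}\label{S}
\hat U_i=\frac{\ip{\hat x_i-\hat\mu_-}{\hat\mu_+-\hat\mu_-}}{\|\hat\mu_+-\hat\mu_-\|^2},\qquad
\hat S=\{k:\ \hat U_k<1-\alpha/2,\ \hat U_{k+1}>\alpha/2\}.
\end{equation}
Here $k$ stands for a change between $k$ and $k+1$, so the true value is $k=0$.

\begin{cor}\label{cor:ci}
Let $0\le\delta\le\alpha/4$ and $q=\Pr(\max_\pm|\hat\mu_\pm-\mu_\pm|>\delta H)$. In the setting of Theorem~\ref{thm:fused},
\[
\Pr(0\in\hat S)\ge1-\alpha-2r-2\delta-q .
\]
If the noise has variance $\sigma^2$ and $\lambda_2\le\alpha mH/16$, then for every integer $h\ge1$,
\[
\Pr\big(h\le|k|\le m/2\text{ for some }k\in\hat S\big)\le\frac{64\sigma^2}{\alpha^2H^2h}+\frac{8m\sigma^2}{\lambda_1^2}+q .
\]
\end{cor}
\begin{proof}
Work on the event that both levels are estimated to within $\delta H$. Then $\hat U_i\le s$ implies $U_i\le s+\delta$, and $\hat U_i\ge s$ implies $U_i\ge s-\delta$, for $s\in[0,1]$. The first claim follows from \eqref{one}.

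For the second, put $b=\alpha H/4$ and assume $\max_{0\le t\le m}|S_t|<\lambda_1/2$, which fails with probability at most $4m\sigma^2/\lambda_1^2$. If $k\in\hat S$ and $h\le k\le m/2$, then $\hat x_k\le H-b$. Let $(j,l]$ be the largest subinterval of $(0,m]$ containing $k$ on which $\hat x\le H-b$. Then
\[
g_l-g_j=\sum_{j<i\le l}(y_i-\hat x_i)\ge S_l-S_j+b(l-j)>-\lambda+b(l-j).
\]
If $l=m$, the last expression is at least $\lambda$, which is impossible. So the fit jumps up at $l$, and $g_l=0$. If $j>0$, the fit jumps down at $j$ and $g_j=\lambda$, which is also impossible. Hence $j=0$ and $S_l\le-bl$ with $l\ge h$. Apply \eqref{HR2}, and treat negative $k$ by reflection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fused}}
Fix $a,b\ge0$ with $a+b=H$. Let $d_i=y_i-a$, so that $d_i=\epsilon_i-a$ for $i\le0$ and $d_i=\epsilon_i+b$ for $i\ge1$. Write $\Pi_\lambda$ for the projection onto $[0,\lambda]$. We run two reflected walks toward the change point:
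\begin{equation}\label{walks}
\begin{aligned}
A_{-m}&=0,& A_k&=\Pi_{\lambda_1}(A_{k-1}+d_k)&&(-m<k\le0),\\
B_m&=\lambda_2,& B_k&=\Pi_{\lambda_2}(B_{k+1}-d_{k+1})&&(0\le k<m).
\end{aligned}
\end{equation}
For $i=0,1$ let $T_i=B_i-d_i-A_{i-1}$. The main intermediate result is the following. The slack $\tau$ is needed in Section 4.

\begin{thm}\label{thm:walk}
Let $r$ be as in \eqref{r} and $\pi=a/H+r$. For every $\tau\ge0$,
\begin{align}
(1-\tau/H)\Pr(T_1\ge-\tau)&\le\pi,\label{w1}\\
\intertext{and, if $\beta>0$,}
\Pr(T_1\ge-\tau)&\le\pi\big(1+2H(\tau+2\beta)/\beta^2\big),\label{w2}\\
\Pr(T_0\ge-\tau)&\le\pi\big(1+\Delta+2H\tau/\beta^2\big).\label{w3}
\end{align}
\end{thm}

The link with the fused lasso is deterministic.

\begin{lemma}\label{lem:link}
Let $\lambda\in[\lambda_1,\lambda_2]$ and $i\in\{0,1\}$. If $\hat x_i\le a$, then $T_i\ge0$.
\end{lemma}
\begin{proof}
By \eqref{kkt}, $g_k=0$ at an upward jump and $g_k=\lambda$ at a downward jump. Also $g_k-g_{k-1}=y_k-\hat x_k\ge d_k$ whenever $\hat x_k\le a$.

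First, $\hat x_{k+1}\le a$ implies $g_k\ge A_k$, for $-m\le k\le0$. This is clear for $k=-m$, and we proceed by induction. If $\hat x_k>a$, then $g_k=\lambda\ge A_k$. Otherwise $g_k\ge\max(0,A_{k-1}+d_k)\ge A_k$.

Second, $\hat x_k\le a$ implies $g_k\le B_k$, for $0\le k\le m$. This is clear for $k=m$, and we use downward induction. If $\hat x_{k+1}>a$, then $g_k=0$. Otherwise $g_k\le\min(\lambda_2,B_{k+1}-d_{k+1})\le B_k$.

Therefore $\hat x_i\le a$ gives $A_{i-1}+d_i\le g_{i-1}+d_i\le g_i\le B_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fused}]
Take $a=sH$ and $\tau=0$. The walks do not depend on $\lambda$, so Lemma~\ref{lem:link}, \eqref{w1} and \eqref{w3} give $\Pr(U_1\le s)\le s+r$ and $\Pr(U_0\le s)\le s+r+\Delta$. The latter is trivial if $s+r>1$ or $\beta=0$. By reflection, $\Pr(U_0\ge1-s)\le s+r$ and $\Pr(U_1\ge1-s)\le s+r+\Delta$. These four inequalities, valid for all $s\in[0,1]$, imply \eqref{one} and \eqref{two}.
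\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}
Write $\bar A_t=A_{t-m}$ and $\bar B_t=B_{m-t}$ for $0\le t\le m$. These are independent homogeneous Markov chains with monotone update maps, started at their smallest and largest states respectively. So $\bar A_t$ is stochastically increasing in $t$ and $\bar B_t$ is stochastically decreasing. We will use the following fact: if $X$ is stochastically larger than $X'$, both are bounded, and $f$ is nondecreasing and $1$-Lipschitz, then
\begin{equation}\label{lip}
\E f(X)-\E f(X')\le\E X-\E X'.
\end{equation}
It holds because $x-f(x)$ is nondecreasing.

\emph{Step 1: a nearly stationary time.} Let $\xi$ be an independent copy of $\epsilon_1$. For $0\le t<m$ put
\[
O_t=(\bar A_t+\xi-a-\lambda_1)_+,\qquad
\delta_t=\E O_t+\E(\bar A_{t+1}-\bar A_t)+\E(\bar B_t-\bar B_{t+1}).
\]
All three terms of $\delta_t$ are nonnegative. Let $\phi(x)=\lambda_1^{-1}\int_0^x\Pi_{\lambda_1}(u)\,du$. Then $\phi(x)=\phi(\Pi_{\lambda_1}(x))+(x-\lambda_1)_+$, and $\phi'$ takes values in $[0,1]$ and is $1/\lambda_1$-Lipschitz. Taylor's formula and $\E\xi=0$ give
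\[
\E\phi(\bar A_{t+1})+\E O_t=\E\phi(\bar A_t+\xi-a)\le\E\phi(\bar A_t+\xi)\le\E\phi(\bar A_t)+v .
\]
Since $\phi\ge0=\phi(\bar A_0)$, summation gives $\sum_t\E O_t\le mv$. The other two terms of $\delta_t$ telescope, so $\sum_t\delta_t\le mv+\lambda_1+\lambda_2=mrH$.

Fix $t<m$ with $\delta_t\le rH$. Write $A=\bar A_t$, $B=\bar B_t$, $O=O_t$ and $V=B-A-\xi$. Each $T_i$ is built from three independent terms, and its two walks have taken at least $m-1$ steps. Hence $T_1$ is stochastically at most $V-b$, and $T_0$ is stochastically at most $V+a=V-b+H$.

\emph{Step 2: the mean of $V$ clipped to $[-a,b]$.} The key point is that $\xi$ can serve as the next step of either walk. Let $A'=\Pi_{\lambda_1}(A+\xi-a)$ and $B'=\Pi_{\lambda_2}(B-\xi-b)$. Then $A'$ has the law of $\bar A_{t+1}$ and is independent of $B$, while $B'$ has the law of $\bar B_{t+1}$ and is independent of $A$. Since $A\ge0$ and $A+\xi-a\le A'+O$,
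\[
(V-b)_+\ge(B'-A)_+,\qquad(-V-a)_+\le(A'-B)_++O .
\]
The projection of $V$ onto $[-a,b]$ is $V^*=V-(V-b)_++(-V-a)_+$. Using $\E V=\E(B-A)_+-\E(A-B)_+$ and then \eqref{lip}, we obtain
\[
\E V^*\le\big[\E(B-A)_+-\E(B'-A)_+\big]+\big[\E(A'-B)_+-\E(A-B)_+\big]+\E O\le\delta_t .
\]
The variable $V^*+a$ is nonnegative, and is at least $H-\tau$ when $V\ge b-\tau$. Thus
\begin{equation}\label{markov}
(H-\tau)\Pr(V\ge b-\tau)\le a+\delta_t\le\pi H,
\end{equation}
which proves \eqref{w1}.

\emph{Step 3: anti-concentration.} Let $J$ be a closed interval of length $\tau$. Take a convex, nondecreasing, $1$-Lipschitz function $f$ with $f''=1/(\tau+2\beta)$ on the $\beta$-neighborhood of $J$ and $f''=0$ elsewhere. By \eqref{lip} and $A+\xi\le A'+O+a$,
\[
\E f(A+\xi)-\E f(A)\le a+\delta_t\le\pi H .
\]
The remainder $f(x+\xi)-f(x)-f'(x)\xi$ is nonnegative. For $x\in J$ it is at least $\psi(|\xi|)/(\tau+2\beta)$, where $\psi(u)=\int_0^u\min(y,\beta)\,dy$. Jensen's inequality gives $\E\psi(|\xi|)\ge\beta^2/2$, and so
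\[
\Pr(A\in J)\le2\pi H(\tau+2\beta)/\beta^2 .
\]
Conditioning on $(B,\xi)$ shows that the same bound holds for $\Pr(b-\tau\le V<b)$. By \eqref{markov}, $\Pr(V\ge b)\le\pi$. Adding the two bounds proves \eqref{w2}. The same argument with $\tau+H$ in place of $\tau$ proves \eqref{w3}.\qed

\subsection{Discussion}
Both terms of $r$ are needed. Take $\epsilon_i=\pm1$ with equal probabilities, $H=1$, $a=0$ and a fixed integer $\lambda$. Let $A^+$ follow the first recursion in \eqref{walks}, started at $\lambda$. The induction in Lemma~\ref{lem:link}, with the inequalities reversed, shows that $\hat x_1>0$ implies $g_0\le A_0^+$. Since $g_0+y_1-\hat x_1=g_1\ge0$, the event $\{A_0^+=0,\ y_1=0\}$ forces $\hat x_1\le0$. As $m\to\infty$, $A_0^+$ becomes uniform on $\{0,\dots,\lambda\}$. Hence $\liminf\Pr(U_1\le0)\ge1/(2\lambda+2)$, whereas $r\to1/(2\lambda)$. So the constant in $\sigma^2/(2\lambda)$ is optimal.

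For the second term, take no noise, $\lambda<mH/2$, and large downward jumps at both ends of the window. Then \eqref{kkt} gives $U_1=1-\lambda/(mH)$. So $2\lambda/m$ cannot be replaced by anything smaller than $\lambda/m$. Some term like $\Delta$ is also needed in \eqref{two}, because a very large jump gives $U_0\approx0$ and $U_1\approx1$.

The width bound in Corollary~\ref{cor:ci} has the usual order $\sigma^2/H^2$, but it grows like $\alpha^{-2}$. We do not claim that $\hat S$ is as short as a likelihood ratio set built from a known noise law.

\section{Group fused lasso}
Now let $p$ be arbitrary. We assume that $\lambda$ is deterministic, that the observations outside the window are independent of the noise inside it, and that $\epsilon_1$ has a covariance matrix $\Sigma$ and $\beta>0$. Put
\[
\sigma^2=\|\Sigma\|_{\rm op},\qquad M^2=\operatorname{tr}\Sigma,\qquad R=\frac1H\left(\frac{M^2}{\lambda}+\frac{\lambda}{m}\right).
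\]
Note that $\beta\le\sigma\le M$. The letter $C$ denotes universal constants.

\begin{thm}\label{thm:group}
There is a universal constant $C_0$ such that the following hold with $\omega=C_0(\sigma/\beta)^{2/3}R^{1/39}$.
\begin{itemize}
\item[(a)] The inequalities \eqref{one} and \eqref{two} hold with $\omega$ in place of $r$.
\item[(b)] With probability at least $1-\omega$, both $\hat x_0$ and $\hat x_1$ are within $\omega H$ of the segment $[\mu_-,\mu_+]$.
\item[(c)] For $0\le s\le1-\omega$ and integers $1\le h\le m$,
\[
\Pr\Big(\max_{1\le i\le h}U_i\le s\Big)\le\frac{32\sigma^2}{(1-s)^2H^2h}+\omega .
\]
\end{itemize}
\end{thm}

We have not optimized the exponent $1/39$, but the condition under which $\omega$ can tend to zero is sharp. For $N(0,\sigma^2I_p)$ noise, $\sigma/\beta=\sqrt{\pi/2}$, and $\lambda=\sigma\sqrt{pm}$ gives $\omega\to0$ as soon as
\begin{equation}\label{snr}
mH^2/(\sigma^2p)\to\infty .
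\end{equation}
Conversely, suppose that $p\ge2$ and that the window is the whole sample. Let $\bar\epsilon$ be the average of the noise. Translation equivariance shows that $\hat x_1-\bar\epsilon$ is independent of $\bar\epsilon$. By Anderson's inequality, the distance from $\hat x_1$ to the line through $\mu_\pm$ is then stochastically at least $\sigma\chi_{p-1}/\sqrt{2m}$. So, whatever $\lambda$ is, this distance cannot be $o_P(H)$ unless \eqref{snr} holds.

\begin{cor}\label{cor:group}
Consider a sequence of problems, of any dimensions, in which $\sigma/\beta$ is bounded, $M\sqrt m\ll\lambda\ll mH$, and $\|\hat\mu_\pm-\mu_\pm\|=o_P(H)$. For fixed $\alpha$, the set \eqref{S} satisfies
\[
\liminf\Pr(0\in\hat S)\ge1-\alpha,\qquad \max\{|k|:k\in\hat S,\ |k|\le m/2\}=O_P(\sigma^2/H^2),
\]
where $\max\emptyset=0$. If also $H/\sigma\to0$, then $\Pr(0\in\hat S)\to1-\alpha$.
\end{cor}
\begin{proof}
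The assumptions give $\omega\to0$. By Kolmogorov's inequality, Lemma~\ref{lem:geo} below applies with probability tending to one, with $\ell=m$ and some $\eta\to0$. By its part (i) and Theorem~\ref{thm:group}(b), $\|\hat x_i\|\le CH$ for $-m/2\le i\le m/2+1$. Hence $\hat U_i-U_i=o_P(1)$ uniformly on this range. Since $U_{k+1}<U_k$ forces $g_k>\rho$, part (i) also shows that the total decrease of $U$ on this range is at most $C\eta^2$.

The lower bound on coverage now follows from Theorem~\ref{thm:group}(a). If $H/\sigma\to0$, then $\Delta\to0$, so each of the events $\hat U_1\le\alpha/2$ and $\hat U_0\ge1-\alpha/2$ has probability tending to $\alpha/2$. The bound on the decrease of $U$ makes them asymptotically disjoint. Finally, outside an event of vanishing probability, a point of $\hat S$ in $[h,m/2]$ forces $\max_{1\le i\le h}U_i\le1-\alpha/4$. Apply Theorem~\ref{thm:group}(c) with $h=\lceil T\sigma^2/H^2\rceil$ for large $T$, and use reflection.
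\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}}
Write $w_i=\hat x_i-x_i$. We begin with a deterministic lemma showing that the fit moves almost along $e$ near the change point.

\begin{lemma}\label{lem:geo}
There is a universal $\eta_0\in(0,1/4]$ with the following property. Suppose that $0<\eta\le\eta_0$ and an integer $\ell\le m$ satisfy
\begin{equation}\label{hyp}
\rho\le\eta^2H\ell,\qquad\max_{|k|\le\ell}\|S_k\|\le\eta^2\rho .
\end{equation}
\begin{itemize}
\item[(i)] We have $\sum_{|k|\le\ell/2}\nu_k\le CH$ and
\[
Hg_0+\sum_{|k|\le\ell/2}\big(\|w_k\|^2+\|w_{k+1}\|^2+\nu_kg_k\big)\le C\eta^2\rho H .
\]
\item[(ii)] Suppose also that $\rho\ge H$, and let $L$ be the power of two in $[\rho/H,2\rho/H)$. Then $\ell\ge8L$,
\[
\sum_{|i|\le3L}\|w_i\|\le C\eta\rho,\qquad\max_{|k|\le3L}\|z_k-\rho e\|\le C\eta\rho .
\]
On $|i|\le2L$, the sequence $U_i$ is nondecreasing and $\hat x_i$ is within $C\eta H$ of $[\mu_-,\mu_+]$, so that $\|w_i\|\le CH$. Moreover $U_{-L}\le C\eta$ and $U_L\ge1-C\eta$.
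\end{itemize}
\end{lemma}
\begin{proof}
Let $X_k=z_k+S_k-\rho e$. Then $X_k-X_{k-1}=w_k$, and $\|X_k\|\le3\rho$ for $|k|\le\ell$. For $|k|<\ell$, the second difference of $f_k=\|X_k\|^2/2$ is
\[
f_{k+1}-2f_k+f_{k-1}=\tfrac12\big(\|w_k\|^2+\|w_{k+1}\|^2\big)+\ip{X_k}{w_{k+1}-w_k}.
\]
By \eqref{kkt}, $w_{k+1}-w_k=\nu_kz_k/\rho-He\mathbf{1}_{k=0}$. So the last inner product is at least $\nu_k(g_k-\eta^2\rho)+Hg_0\mathbf{1}_{k=0}$. For the weights $c_k=1-|k|/\ell$ we have $\sum_{|k|<\ell}c_k(f_{k+1}-2f_k+f_{k-1})=(f_\ell-2f_0+f_{-\ell})/\ell\le9\rho^2/\ell$. Hence
\[
Hg_0+\sum c_k\Big(\tfrac12\|w_k\|^2+\tfrac12\|w_{k+1}\|^2+\nu_kg_k\Big)\le9\eta^2\rho H+\eta^2\rho\sum c_k\nu_k .
\]
Next, $\rho\nu_k=\nu_kg_k+\rho\ip{e}{\hat x_{k+1}-\hat x_k}$. The same summation, applied to $X$, gives
\[
\rho\sum c_k\nu_k=\sum c_k\nu_kg_k+\rho H+\frac{\rho}{\ell}\ip{e}{X_\ell-2X_0+X_{-\ell}}\le\sum c_k\nu_kg_k+2\rho H .
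\]
Substitute this into the previous inequality and absorb $\eta^2\sum c_k\nu_kg_k$ on the left. Since $c_k\ge1/2$ for $|k|\le\ell/2$, both claims of (i) follow.

In case (ii), $\ell\ge L/(2\eta^2)\ge8L$. The bound on $\sum\|w_i\|$ follows from (i) and the Cauchy--Schwarz inequality. Also $\|z_0-\rho e\|^2\le2\rho g_0\le C\eta^2\rho^2$. Together with $z_k-z_{k-1}=w_k-\epsilon_k$ and \eqref{hyp}, this bounds $\|z_k-\rho e\|$.

Thus each jump with $|k|\le3L$ has a direction within $C\eta$ of $e$. For small $\eta_0$, it follows that $U$ is nondecreasing on $[-3L,3L]$, and that the component of $\hat x$ orthogonal to $e$ has total variation at most $C\eta H$ there. Each of the blocks $[-3L,-2L)$, $(-L,0]$, $(0,L]$ and $(2L,3L]$ contains an index with $\|w_i\|\le C\eta\rho/L\le C\eta H$. The remaining claims follow.
\end{proof}

For the rest of the section set
\[
\gamma=R^{1/13},\quad\eta=\gamma^2,\quad\ell=\Big\lceil\frac{\rho}{\eta^2H}\Big\rceil,\quad\zeta=\Big(\frac{\gamma\sigma^2}{\beta^2}\Big)^{1/3}=\frac{\omega}{C_0},\quad\Gamma_h=Hh+\frac{\sigma^2}{H}.
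\]
We may assume $\omega<1$. By taking $C_0$ large we may therefore assume that $\zeta$, and hence $\gamma\le\zeta^3$, is below any prescribed universal constant. Then $\ell\le m$, because $\rho/(mH)\le R\le\eta^2$. We also have $M^2\le2R\rho H$, and $LM^2\le4R\rho^2$ when $\rho\ge H$.

\begin{lemma}\label{lem:prob}
If $\rho\ge\eta^2H$, then with probability at least $1-C\gamma$,
\begin{equation}\label{G1}
\max_{|k|\le\ell}\|S_k\|\le\eta^2\rho/2 .
\end{equation}
If $\rho\ge H$, then with probability at least $1-C\gamma$,
\begin{equation}\label{G2}
\|S_k\|^2\le\eta^2\rho\,\Gamma_{|k|}\quad\text{for all }|k|\le L .
\end{equation}
\end{lemma}
\begin{proof}
By Kolmogorov's inequality, \eqref{G1} fails with probability at most $8\ell M^2/(\eta^4\rho^2)\le32R/\eta^6=32\gamma$.

For \eqref{G2} it suffices to treat $k\ge1$. Write $\|S_k\|^2=\sum_{j=1}^k\|\epsilon_j\|^2+2N_k$ with $N_k=\sum_{j=1}^k\ip{S_{j-1}}{\epsilon_j}$. By the maximal inequality for averages of i.i.d.\ nonnegative variables, the first sum exceeds $\eta^2\rho Hk/2$ for some $k$ with probability at most $2M^2/(\eta^2\rho H)\le4R/\eta^2$. The $k$th increment of the martingale $N$ has variance $(k-1)\operatorname{tr}\Sigma^2\le k\sigma^2M^2\le M^2\Gamma_k^2/4$. By \eqref{HR}, $|N_k|\ge\eta^2\rho\Gamma_k/4$ for some $k\le L$ with probability at most $4LM^2/(\eta^4\rho^2)\le16R/\eta^4$.
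\end{proof}

It is not enough to know that $z_k/\rho$ is close to $e$. The sums $S_i$ have length of order $M\sqrt{|i|}$, so in high dimension a small data-dependent tilt could change $\ip{z_k}{S_i}$ completely. The main intermediate result rules this out.

\begin{thm}\label{thm:dec}
Suppose $\rho\ge H$. With probability at least $1-C\gamma$, both \eqref{G1} and \eqref{G2} hold and, for every $h\in\{1,2,4,\dots,L\}$,
\[
\max_{|i|,|k|\le h}|\ip{z_k/\rho-e}{S_i}|\le C\gamma\,\Gamma_h .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
\emph{Case 1: $\rho<H$.} We claim that $\|w_0\|,\|w_1\|\le C\eta H$ with probability at least $1-C\gamma$. If $\rho\ge\eta^2H$, this follows from \eqref{G1} and Lemma~\ref{lem:geo}(i). Otherwise it follows from $\|w_i\|\le\|\epsilon_i\|+2\rho$ and $\Pr(\|\epsilon_i\|>\eta H)\le M^2/(\eta H)^2\le2R$. The claim implies (b), (c) and the analogue of \eqref{one}. The analogue of \eqref{two} is trivial, since $\beta\le M\le H$ gives $\Delta\ge1$.

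\emph{Case 2: $\rho\ge H$.} Work on the event of Theorem~\ref{thm:dec}. Lemma~\ref{lem:geo}(ii) applies and gives (b). Fix $s\in[0,1]$, and for a large universal constant $C_1$ put
\[
a=(s+C_1\gamma)H,\qquad\tau=C_1\gamma\sigma^2/H,\qquad d_t=\ip{e}{y_t}-a .
\]
We may assume $a\le H$, since otherwise $s+\omega>1$. Then $U_L>s$.

Suppose $U_i\le s$ for some $0\le i\le L$, and let $k$ be the last index in $[i,L]$ with $U_k\le s$. Then $k<L$ and $\nu_k>0$, so $u=z_k/\rho$ is a unit vector. For $-L\le j\le\min(0,k-1)$,
\[
0\le\ip{u}{z_k-z_j}=\sum_{j<t\le k}\ip{e}{\hat x_t-y_t}+\sum_{j<t\le k}\ip{u-e}{w_t}-\ip{u-e}{S_k-S_j}.
\]
In the first sum $\ip{e}{\hat x_t}\le sH$, by monotonicity. The second sum is at most $C\eta H(k-j)$. The last term is at most $C\gamma\Gamma_{k-j}$ in absolute value, by Theorem~\ref{thm:dec} with the smallest dyadic $h\ge\max(k,-j)$. For large $C_1$ we conclude that
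\begin{equation}\label{key}
\sum_{j<t\le k}d_t\le\tau\qquad\text{for all }-L\le j\le\min(0,k-1).
\end{equation}

Form the walks \eqref{walks} from the scalar increments $d_t$, with $L$ in place of $m$ and $\lambda_1=\lambda_2=\eta^2\rho$. For them $r\le R/\eta^2+2\eta^2\le3\gamma$. Let $i\in\{0,1\}$. Dropping the upper barrier gives
\[
A_{i-1}\le\max_{-L\le j\le i-1}\ \sum_{j<t\le i-1}d_t .
\]
For $0\le l\le k$, the inequalities $a\le H$ and \eqref{G1} give $-\sum_{l<t\le k}d_t\le\|S_k-S_l\|\le\eta^2\rho$. Downward induction from $B_k\ge0$ then gives $B_l\ge-\sum_{l<t\le k}d_t$. Taking $l=i$ and using \eqref{key}, we get $T_i\ge-\tau$. We have shown that
\[
\Pr(U_i\le s)\le\Pr(T_i\ge-\tau)+C\gamma\qquad(i=0,1).
\]
Now apply Theorem~\ref{thm:walk}, noting that $a/H+r\le s+C\gamma$ and $H\tau/\beta^2=C_1\zeta^3$. If $H\ge\zeta\beta$, then $\tau/H\le C_1\zeta$ and we use \eqref{w1}. Otherwise we use \eqref{w2}. In both cases $\Pr(U_1\le s)\le s+C\zeta$. Likewise \eqref{w3} gives $\Pr(U_0\le s)\le s+C\zeta+\Delta$. Reflection completes the proof of (a).

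For (c) we may assume $h\ge\sigma^2/((1-s)H)^2$. If $U_1,\dots,U_h\le s$, then $h<L$. By \eqref{key} with $i=h$ and $j=0$, there is $k\ge h$ with $\ip{e}{S_k}+(H-a)k\le\tau$. Since $1-s\ge\omega$, we have $H-a\ge(1-s)H/2$. Also $\tau\le C_1\gamma(1-s)^2Hh\le(1-s)Hk/4$. Hence $\ip{e}{S_k}\le-(1-s)Hk/4$, and \eqref{HR2} gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}
Let $G$ be the event that \eqref{G1} and \eqref{G2} hold. Fix a dyadic $h\le L$ and put $Z=\max_{|k|\le h}\|S_k\|$. On $G$,
\begin{equation}\label{Z}
Z\le\eta^2\rho,\qquad Z^2\le\eta^2\rho\Gamma_h .
\end{equation}
Let $y'$ be the data obtained by replacing $\epsilon_i$ with $0$ for $-h<i\le h$, and mark with a prime every quantity computed from $y'$. The primed quantities are jointly independent of $(S_k)_{|k|\le h}$. The event $G'=\{\max_{|k|\le\ell}\|S'_k\|\le\eta^2\rho\}$ contains $G$, and on $G'$ Lemma~\ref{lem:geo} applies to $y'$.

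\emph{Step 1: stability of the dual variable.} Define $W_k=S_k$ for $|k|\le h$, and $W_{\pm k}=(1-(k-h)/L)_+S_{\pm h}$ for $k\ge h$. Then $W_k=0$ for $|k|\ge2L$. Put $Y=\max_k|\ip{W_k}{z'_k}|$. We show that on $G$,
\begin{equation}\label{stab}
\|z_0-z'_0\|^2\le C(Z^2+Y).
\end{equation}
Let $\tilde x=\hat x-\hat x'$ and $\tilde z=z-z'$. If $\nu_k>0$, then $\|z_k\|=\rho\ge\|z'_k\|$, so $\ip{\tilde z_k}{z_k}\ge\|\tilde z_k\|^2/2$. Similarly $\nu'_k\ip{\tilde z_k}{z'_k}\le0$. By \eqref{kkt},
\[
\ip{\tilde z_k}{\tilde x_{k+1}-\tilde x_k}\ge\nu_k\|\tilde z_k\|^2/(2\rho).
\]
Summation by parts over the whole sample gives
\[
D:=\sum_i\|\tilde x_i\|^2+\frac1{2\rho}\sum_k\nu_k\|\tilde z_k\|^2\le\sum_i\ip{y_i-y'_i}{\tilde x_i}.
\]
The vector $y_i-y'_i$ equals $W_i-W_{i-1}$ except at $2L$ indices, where the difference has norm at most $Z/L$. We sum by parts again, using
\[
\tilde x_{k+1}-\tilde x_k=\frac{\nu_k\tilde z_k+(\nu_k-\nu'_k)z'_k}{\rho},\qquad\sum_{|k|\le2L}(\nu_k+\nu'_k)\le CH .
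\]
By the Cauchy--Schwarz inequality and $1/L\le H/\rho$,
\[
D\le Z\sqrt{\frac{2D}{L}}+\frac Z\rho\sum_{|k|\le2L}\nu_k\|\tilde z_k\|+\frac{CHY}{\rho}\le CZ\sqrt{\frac{HD}{\rho}}+\frac{CHY}{\rho}.
\]
Thus $D\le C(H/\rho)(Z^2+Y)$. Since $\sum_{|k|\le L}\nu_k\ge H(U_L-U_{-L})\ge H/2$, some $k$ with $|k|\le L$ has $\|\tilde z_k\|^2\le4\rho D/H$. For this $k$, $\|\tilde z_0-\tilde z_k\|\le\sqrt{LD}+Z$. This proves \eqref{stab}.

\emph{Step 2: independence.} Define
\begin{align*}
Y^*&=\max_{|k|\le h}|\ip{z'_0}{S_k}|+\sum_{i=\pm h}\Big(\sum_{|j|\le2L}|\ip{w'_j}{S_i}|+\max_{|k|\le2L}|\ip{S'_k}{S_i}|\Big),\\
Q_h&=\mathbf{1}_{G'}\Big(\frac{Y^*}{\rho}+\frac1{\eta\rho}\max_{|i|\le h}|\ip{z'_0-\rho e}{S_i}|\Big).
\end{align*}
For a fixed vector $u$, Doob's inequality gives $\E\max_{|i|\le h}|\ip{u}{S_i}|\le C\sigma\sqrt h\,\|u\|$. Condition on the primed quantities. On $G'$ we have $\|z'_0\|\le\rho$, $\|z'_0-\rho e\|\le C\eta\rho$ and $\sum_{|j|\le2L}\|w'_j\|\le C\rho$, which controls every term not involving $S'_k$. For the remaining terms, condition instead on $S_{\pm h}$:
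\[
\E\max_{|k|\le2L}|\ip{S'_k}{S_{\pm h}}|\le C\sigma\sqrt L\,\E\|S_{\pm h}\|\le C\sigma M\sqrt{Lh}\le C\rho\sigma\sqrt h .
\]
Therefore $\E Q_h\le C\sigma\sqrt h$.

We next bound $Y$ on $G$. For $|k|\le h$ we have $S'_k=0$, so $\|z'_k-z'_0\|\le CHh$. For $h<|k|\le2L$, the vector $W_k$ is $S_{\pm h}$ times a number in $[0,1]$, and $z'_k-z'_0+S'_k$ is, up to sign, a sum of distinct $w'_j$ with $|j|\le2L$. Hence
\begin{equation}\label{Y}
Y\le CHhZ+Y^*\le C\rho(\Gamma_h+Q_h).
\end{equation}

\emph{Step 3: all scales.} On $G$, for $|i|,|k|\le h$, write $z_k-\rho e=(z_k-z_0)+(z_0-z'_0)+(z'_0-\rho e)$. We have $\|z_k-z_0\|\le CHh+Z$. By \eqref{Z}, \eqref{stab} and \eqref{Y},
\[
|\ip{z_k-\rho e}{S_i}|\le(CHh+Z)Z+CZ\sqrt{Z^2+Y}+\eta\rho Q_h\le C\eta\rho(\Gamma_h+Q_h).
\]
Finally, $\sigma\sqrt h/\Gamma_h=t/(1+t^2)$ with $t=H\sqrt h/\sigma$. The sum of this quantity over all dyadic $h$ is bounded by a universal constant, so $\E\sum_hQ_h/\Gamma_h\le C$. By Markov's inequality, $Q_h\le\Gamma_h/\gamma$ for all dyadic $h\le L$ with probability at least $1-C\gamma$. Since $\eta=\gamma^2$, the theorem follows from Lemma~\ref{lem:prob}.\qed

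\section{Conclusion}
At a weak but detectable change point, the element-wise error of the fused lasso is asymptotically a uniform fraction of the jump, whatever the noise distribution. One-sided versions hold for larger jumps and turn the fitted staircase into a confidence set. The group fused lasso obeys the same law in every dimension, under finite second moments.

Two questions remain. The scalar error $r$ is linear in the quantities that control the fit away from the change points, while our multivariate error is a small power of them, and we do not know whether a linear bound holds. It is also open whether the fit obeys a similar law along the boundary of a region in a two-dimensional grid.

\end{document}
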